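\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{When Strategy-Proofness under Opacity\\ Requires Cryptography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clearinghouse intends to run one of several strategy-proof mechanisms without saying which. Can it assure participants that truth-telling is optimal however it behaves? We answer this question for every finite environment with a product domain. Procedures may be interactive and randomized, all messages are public, and lotteries are compared by stochastic dominance. The answer depends on a combinatorial obstruction that we call a \textit{standoff}. Without a standoff, a deterministic dialogue achieves exact secrecy and exact strategy-proofness. With one, the error of every procedure is bounded away from zero, and a computationally secure procedure exists if and only if one-way functions exist. In second-price auctions, secret personalized price floors need no cryptography when applied after the highest bidder is identified, but need it when applied before. Under Deferred Acceptance with sufficiently diverse priorities, concealing one school's capacity needs cryptography even when nobody applies to that school.
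\end{abstract}

\section{Introduction}

Clearinghouses often keep part of their rules to themselves. An auctioneer may withhold its price floors, and a school district its capacities or the order in which it fills reserved seats. The same institutions want participants to believe that honest reporting is safe. \citet{GM} show that these aims conflict. If the clearinghouse collects all reports and then selects any outcome compatible with its announcement, then in a rich environment only a fully transparent announcement guarantees strategy-proofness.

There are two ways around this result. One is to change the order of communication. In an ascending auction, a seller can decide late how high to push the price without giving anyone a reason to lie. The other is cryptography. \citet{CFG} show that, under computational hardness assumptions, a designer can commit to any mechanism and prove that it was followed without disclosing it. This leaves a basic question. How much opacity can any procedure reconcile with strategy-proofness, and when is cryptography indispensable?

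We answer this question for all finite environments with product domains. A planner announces a family of strategy-proof mechanisms and specifies what it is willing to reveal about the one it uses. The planner and the individuals then exchange public messages, for any number of rounds and with any private or public randomization. There is no trusted third party. Following \citet{GM}, we ask that truth-telling be optimal against \textit{every} behavior of the planner. We do not ask that the planner be committed to a mechanism, or that the individuals' reports remain private.

For an illustration, suppose that Ann and Bob each value a good at either $1$ or $2$. The seller secretly favors one of them with a price floor of $1$ and gives the other a floor of $2$. It discards bids below their floors and runs a second-price auction, breaking ties for Ann. If both bid $2$, Ann buys at price $2$ whoever is favored, and the seller would like to keep its secret in this event. Who can speak first?
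\begin{enumerate}
\item If the seller does, it gives up the secret before knowing whether it has to.
\item If Ann does, the seller could favor her exactly when she bids $1$. She then gains by lying when her value is $2$ and Bob's is $1$.
\item If Bob does, he faces the same problem as Ann.
\end{enumerate}
We call such a configuration a \textit{standoff}. One might hope to escape it by having the parties take turns releasing small amounts of noisy information. Incentive constraints are inequalities, so there seems to be room for this.

Our main result shows that standoffs are the only obstacle and that gradual release does not overcome them. Without a standoff, a deterministic dialogue keeps the secret and guarantees strategy-proofness exactly. With a standoff, every procedure has an error bounded away from zero, however long it runs (Theorem~\ref{thm:main}). In that case a computationally secure procedure exists if and only if one-way functions exist (Theorem~\ref{thm:owf}). Thus any such procedure for the example above would itself yield a one-way function, and would imply $\mathrm{P}\neq\mathrm{NP}$. When a choice between two mechanisms prevents every individual from safely speaking first, a guarantee of strategy-proofness forces the planner to reveal that choice almost completely (Theorem~\ref{thm:reveal}). Throughout, strategy-proofness for lotteries is understood in the stochastic dominance sense.

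We then apply these results to the examples that motivate \citet{GM}. Secret price floors need cryptography if low bids are discarded first, but not if the highest bidder is identified first (Theorem~\ref{thm:auction}). Under Deferred Acceptance with sufficiently diverse priorities, neither a school's capacity nor, under a mild further condition, its reserve-processing order can be concealed without cryptography. This holds at every problem in which each student's first choice is some other school, where she is not guaranteed a seat (Theorem~\ref{thm:da}).

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} proves the general theorems. Section~\ref{sec:app} treats auctions and school choice. Section~\ref{sec:lit} discusses earlier work, including the techniques we borrow, and Section~\ref{sec:end} concludes.

\section{Framework}\label{sec:model}

Let $I=\{1,\dots,n\}$ be the individuals and $X$ a finite set of outcomes. Individual $i$ has a weak preference ranking $R_i$ over $X$, with strict part $P_i$, from a set $\cR_i$. A \textit{problem} is an element of $\cR=\prod_i\cR_i$. We need no richness assumption. A mechanism $\varphi:\cR\to X$ is \textit{strategy-proof} if $\varphi(R)\mathrel{R_i}\varphi(R_i',R_{-i})$ for all $i$, $R$ and $R_i'$.

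A \textbf{confidential announcement} consists of a finite family $(\varphi_\theta)_{\theta\in\Theta}$ of strategy-proof mechanisms and a function $d$ on $\Theta\times\cR$. We call $\theta$ the planner's \textit{rule}. The value $d(\theta,R)$ is what the planner is willing to disclose about its rule at problem $R$. It includes the outcome: $d(\theta,R)=d(\theta',R)$ implies $\varphi_\theta(R)=\varphi_{\theta'}(R)$. The leading case is $d(\theta,R)=\varphi_\theta(R)$, where \textit{only the outcome is disclosed}. Full transparency is $d(\theta,R)=\theta$.

The \textit{parties} are the planner, numbered $0$, and the individuals. A party's \textit{input} is its rule or ranking. A \textbf{protocol} is a finite game tree in which every move is public and is made by a party or by chance. Each leaf, or \textit{transcript}, is labeled with an outcome or with $\bot$, which means that the procedure has visibly broken down. The protocol prescribes a behavior strategy for each party and each of its inputs. An individual \textit{reports} $R_i$ by following the strategy prescribed for $R_i$. The planner may follow any strategy $\sigma$, pure or mixed. We write $\Prob_{\sigma,R}$ for the resulting distribution of play, and $\Prob_{\theta,R}$ when $\sigma$ is the strategy prescribed for $\theta$.

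Fix $\varepsilon\geq0$. We consider three requirements.
\begin{itemize}
\item The protocol is \textbf{$\varepsilon$-accurate} if, for all $\theta$ and $R$, the outcome under $\Prob_{\theta,R}$ is $\varphi_\theta(R)$ with probability at least $1-\varepsilon$.
\item It is \textbf{$\varepsilon$-confidential} if, whenever $d(\theta,R)=d(\theta',R)$, the probabilities that any test accepts the transcript under $\Prob_{\theta,R}$ and under $\Prob_{\theta',R}$ differ by at most $\varepsilon$.
\item It \textbf{$\varepsilon$-guarantees strategy-proofness} if, for all $\sigma,i,R,R_i'$ and every upper contour set $U=\{x:x\mathrel{R_i}y\}$,
\begin{equation}\label{eq:sp}
\Prob_{\sigma,(R_i',R_{-i})}(U)\leq\Prob_{\sigma,R}(U\cup\{\bot\})+\varepsilon .
\end{equation}
\end{itemize}
An \textbf{$\varepsilon$-protocol} meets all three. Condition~\eqref{eq:sp} says that truth-telling stochastically dominates lying, up to $\varepsilon$ and barring a visible breakdown. Allowing for $\bot$ only strengthens our impossibility results.

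The model of \citet{GM} corresponds to one particular tree. There, everyone states a ranking and the planner then picks from $\Pi(R)=\{\varphi_\theta(R):\theta\in\Theta\}$. This tree $0$-guarantees strategy-proofness exactly when $\Pi$ guarantees it in their sense.

We now define the obstruction. A \textbf{box} is a nonempty product $A=A_0\times A_1\times\dots\times A_n\subseteq\Theta\times\cR$. Its \textit{size} is the sum of $|A_j|$ over the parties $j$ with $|A_j|\geq2$. Within a box, each party has an undirected graph on its inputs.
\begin{itemize}
\item Rules $\theta,\theta'\in A_0$ are \textbf{linked} if $d(\theta,R)=d(\theta',R)$ for some $R\in\prod_{i\in I}A_i$.
\item Rankings $R_i,R_i'\in A_i$ are \textbf{linked} if, possibly after exchanging their names,
\[
\varphi_{\theta'}(R_i',R_{-i})\mathrel{P_i}\varphi_\theta(R_i,R_{-i})
\]
for some $\theta,\theta'\in A_0$ and $R_{-i}\in\prod_{j\in I\setminus\{i\}}A_j$.
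\end{itemize}
A planner who distinguishes linked rules may disclose too much. An individual who distinguishes linked rankings lets the planner reward a lie. A party is \textbf{blocked} in $A$ if its graph is connected, which includes the case of a single input. A \textbf{standoff} is a box in which every party is blocked and on which $(\theta,R)\mapsto\varphi_\theta(R)$ is not constant.

Finally, we give the computational versions of the requirements. A quantity is \textit{negligible} if it vanishes faster than every inverse polynomial in a security parameter $k$. An \textbf{efficient protocol} is a sequence of protocols indexed by $k$, with polynomially many moves of polynomial length. Its chance moves are uniform random strings, its prescribed strategies are probabilistic polynomial-time programs, and the next mover and the outcome are computable from the history in polynomial time. It is \textbf{secure} if it meets the three requirements with negligible error against every test and every planner strategy computed by randomized circuits of polynomial size. A \textit{one-way function} is a polynomial-time computable function that such circuits invert, on the image of a random input, only with negligible probability.

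\section{Main Results}\label{sec:main}

We begin with the case in which nobody's computing power is limited.

\begin{theorem}\label{thm:main}
Consider any confidential announcement.
\begin{enumerate}
\item[(a)] If it has no standoff, then it has a deterministic $0$-protocol that never ends in $\bot$.
\item[(b)] If it has a standoff of size $M$, then it has no $\varepsilon$-protocol with $\varepsilon\leq1/(150M^4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The protocol maintains a box, initially $\Theta\times\cR$. If the outcome is constant on the current box, the protocol stops with that outcome. Otherwise some party is not blocked. The lowest-numbered such party $j$ names a connected component of its graph, and this component replaces $A_j$. Its prescribed move is to name the component containing its input. The box shrinks at every move and always contains the inputs of the parties who follow their prescriptions. Hence the protocol ends and is $0$-accurate.

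Suppose that $d(\theta,R)=d(\theta',R)$. Then $\theta$ and $\theta'$ are linked in every box containing $(\theta,R)$ and $(\theta',R)$. By induction, these two inputs produce the same transcript.

Now fix a pure planner strategy, a problem $R$, and $R'=(R_i',R_{-i})$. If the two plays differ, they first differ at a move of $i$. In the box $A$ at that move, $R_i$ and $R_i'$ lie in different components, and each other $R_j$ lies in $A_j$. Both final boxes are contained in $A$. The two outcomes are therefore $\varphi_\theta(R)$ and $\varphi_{\theta'}(R')$ for some $\theta,\theta'\in A_0$. Since $R_i$ and $R_i'$ are not linked, $\varphi_\theta(R)\mathrel{R_i}\varphi_{\theta'}(R')$. Averaging over pure strategies gives~\eqref{eq:sp} with $\varepsilon=0$.

\medskip
(b) Fix a standoff $A$ of size $M$ and an $\varepsilon$-protocol. Note that $M\geq2$. We stop play when some party first reveals a noticeable amount of information, and show that no party can be the one to do so.

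\textbf{Step 1: likelihood ratios.} Let $\mu$ be the average of $\Prob_z$ over $z\in A$. We consider only nodes $v$ with $\mu(v)>0$. For $t\in A_j$, let $a_j(v,t)$ be the product of the probabilities with which party $j$, with input $t$, makes its moves on the path to $v$. Let $\ell_j(v,t)$ be $a_j(v,t)$ divided by its average over $A_j$. Since $A$ is a product set,
\begin{equation}\label{eq:product}
\Prob_z(v)=\mu(v)\prod_{j=0}^n\ell_j(v,z_j)\qquad\text{for all }z\in A .
\end{equation}
The function $\ell_j(v,\cdot)$ has average $1$, equals $1$ at the root, and changes only when $j$ moves. Under the uniform prior on $A$, the posterior probability that $j$ has input $t$ is $\ell_j(v,t)/|A_j|$.

\textbf{Step 2: switching rules.} Let $t,t'\in A_i$ be linked rankings. Name them, and fix $\theta^+,\theta^-,R_{-i}$ in the box, so that $t$ strictly prefers $\varphi_{\theta^+}(t',R_{-i})$ to $\varphi_{\theta^-}(t,R_{-i})$. Let $U$ be the set of outcomes that $t$ ranks weakly above $\varphi_{\theta^+}(t',R_{-i})$. As $\varphi_{\theta^+}$ is strategy-proof, it gives an outcome in $U$ for \textit{both} reports $t$ and $t'$. As $\varphi_{\theta^-}$ is strategy-proof, it gives an outcome outside $U$ for both reports. In particular, $\theta^+\neq\theta^-$.

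Let $F$ be a set of nodes none of which precedes another. For $s\in\{t,t'\}$ put
\[
w(s)=\sum_{v\in F}\mu(v)\,\frac{\ell_0(v,\theta^+)\,\ell_0(v,\theta^-)}{|A_0|}\,\ell_i(v,s)\prod_{j\neq0,i}\ell_j(v,R_j).
\]
We claim that
\begin{equation}\label{eq:switch}
|w(t)-w(t')|\leq3\varepsilon .
\end{equation}

Let $(\eta,\eta')$ be either ordering of $\theta^+$ and $\theta^-$, and consider the following \textit{switching strategy}. The planner starts with the strategy prescribed for $\eta$. On reaching a node $v\in F$, it draws a rule from the posterior $\ell_0(v,\cdot)/|A_0|$. If it draws $\eta'$, it continues with the strategy prescribed for $\eta'$. Otherwise it stays with $\eta$.

By~\eqref{eq:product}, the probability of a switch at $R=(s,R_{-i})$ is $w(s)$ for both orderings. The probability of reaching a leaf $\lambda$ without a switch is at most $\Prob_{\eta,R}(\lambda)$. Equation~\eqref{eq:product} also gives $\Prob_{\eta,R}(v)\ell_0(v,\eta')=\Prob_{\eta',R}(v)\ell_0(v,\eta)$. So the probability of switching at $v$ and then reaching a leaf $\lambda$ below $v$ is
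\[
\frac{\ell_0(v,\eta)}{|A_0|}\,\Prob_{\eta',R}(\lambda)\leq\Prob_{\eta',R}(\lambda).
\]
By accuracy, the event that there is no switch and the result differs from $\varphi_\eta(R)$ has probability at most $\varepsilon$. So does the event that there is a switch and the result differs from $\varphi_{\eta'}(R)$.

Apply~\eqref{eq:sp} to the true ranking $t$, the lie $t'$ and the set $U$. Switching from $\theta^-$ to $\theta^+$ gives $w(t')-\varepsilon\leq w(t)+2\varepsilon$. Switching from $\theta^+$ to $\theta^-$ gives $1-w(t')-\varepsilon\leq1-w(t)+2\varepsilon$. Together these prove~\eqref{eq:switch}.

\textbf{Step 3: the first informative move.} Put $\gamma=1/(6M)$ and $\delta=\gamma/(8M)$. We \textit{monitor} every party with $|A_j|\geq2$. For the other parties, $\ell_j$ is identically $1$. After each move of a monitored party $j$, we record estimates $\hat\ell_j(v,t)$, $t\in A_j$, each within $\delta$ of $\ell_j(v,t)$.

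For the present theorem the estimates can be exact. For later use, we allow them to be random, with a distribution that depends only on the history. They are then treated as additional chance moves that the prescribed strategies ignore. This changes no likelihood ratio.

Stop the first time that a new estimate differs from $1$ by at least $2\gamma$. Let $F_j$ be the set of stopping nodes that follow a move of $j$, and let $L$ be the set of leaves reached without stopping. At a node of $F_j$, all ratios of the other monitored parties are within $3\gamma=1/(2M)$ of $1$. At a leaf in $L$, this holds for all monitored parties. A product of at most $M$ such ratios lies in $[1/2,2]$.

Fix a spanning tree of each monitored party's graph. At $v\in F_j$, some value of $\ell_j(v,\cdot)$ differs from the average value $1$ by at least $\gamma$. The largest and smallest values thus differ by at least $\gamma$, so the ratio drops by at least $\gamma/M$ along some oriented edge of the tree. Assign $v$ to the oriented edge $e=(t,t')$ with the largest estimated drop, breaking ties in a fixed way. Then
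\begin{equation}\label{eq:drop}
\ell_j(v,t)-\ell_j(v,t')\geq\frac{\gamma}{M}-4\delta=\frac1{12M^2}.
\end{equation}
This partitions the stopping nodes into at most $2M$ sets $F_e$.

\textbf{Step 4: every possibility is unlikely.} Let $e$ be an edge of an individual. Apply~\eqref{eq:switch} with $F=F_e$. By~\eqref{eq:drop} and the bound on products,
\[
3\varepsilon\geq\mu(F_e)\cdot\frac1M\cdot\frac12\cdot\frac1{12M^2},
\]
so $\mu(F_e)\leq72M^3\varepsilon$.

Let $e=(\theta,\theta')$ be an edge of the planner, and take $R$ in the box with $d(\theta,R)=d(\theta',R)$. Apply confidentiality to the test that accepts when play stops in $F_e$. By~\eqref{eq:product} and~\eqref{eq:drop},
\[
\varepsilon\geq\Prob_{\theta,R}(F_e)-\Prob_{\theta',R}(F_e)\geq\frac{\mu(F_e)}{24M^2}.
\]
So again $\mu(F_e)\leq72M^3\varepsilon$.

Finally, take $z,z'\in A$ that call for different outcomes. Each leaf $\lambda\in L$ has probability at least $\mu(\lambda)/2$ under both, and its label is wrong for at least one of them. Accuracy gives $\mu(L)\leq4\varepsilon$. Adding up,
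\[
1\leq144M^4\varepsilon+4\varepsilon\leq145M^4\varepsilon ,
\]
which is impossible if $\varepsilon\leq1/(150M^4)$.
\end{proof}

The construction in part (a) also tests for standoffs, since it either terminates on all branches or gets stuck at one. The switching strategies in part (b) are hard to object to. With probability at least $1-2\varepsilon$ they produce an outcome in $\Pi(R)$, so the planner stays within its announcement.

We next identify the assumption that is needed to overcome a standoff.

\begin{theorem}\label{thm:owf}
Suppose that a confidential announcement has a standoff. Then it has a secure efficient protocol if and only if one-way functions exist.
\end{theorem}

\begin{proof}
We use three published results.
\begin{enumerate}
\item[(i)] If one-way functions exist, there is an efficient commitment scheme of the following form \citep{HILL,Naor}. A uniform string $\rho$ is drawn, and the sender posts a randomized commitment $c$ to its value. For all but a negligible fraction of strings $\rho$, no $c$ is a commitment to two different values. Polynomial-size circuits have negligible advantage in distinguishing commitments to different values.
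\item[(ii)] Given such a scheme, every language in NP has a public-coin computational zero-knowledge proof, with perfect completeness, negligible soundness error, and a prover that is efficient given a witness \citep{GMW}.
\item[(iii)] Suppose that one-way functions do not exist. Let $f_k(\omega)$ be computable in time polynomial in $k$ from uniform coins $\omega$, and let $p$ be a polynomial. Then there are randomized polynomial-size circuits $\mathrm{Inv}$ such that, for infinitely many $k$, the pairs $(\omega,f_k(\omega))$ and $(\mathrm{Inv}(f_k(\omega)),f_k(\omega))$ are within total variation distance $1/p(k)$ \citep{IL}.
\end{enumerate}

\textbf{Sufficiency.} This direction follows the commit-and-prove idea of \citet{CFG}. Chance draws $\rho$, and the planner posts a commitment $c$ to its rule. The individuals then state their rankings $R$. The planner names an outcome $x$ and proves in zero knowledge that $c$ is a commitment to some $\theta\in\Theta$ with $\varphi_\theta(R)=x$. Chance supplies the verifier's coins. The result is $x$ if the proof is accepted and $\bot$ otherwise.

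The protocol is accurate. If $d(\theta,R)=d(\theta',R)$, the two rules name the same $x$. Starting from the transcript under $\theta$, replace the proof by its simulation, then the commitment to $\theta$ by a commitment to $\theta'$, and then the simulation by a real proof. Each replacement has a negligible effect on any polynomial-size test. This proves confidentiality.

For any planner strategy, the distribution of $(\rho,c)$ does not depend on the reports. Condition on this pair, ignoring the negligible set of exceptional $\rho$. If $c$ is a commitment to no rule, the result is $\bot$ at every problem, up to negligible probability. Otherwise $c$ determines a rule $\theta$, and the result at each $R$ is $\varphi_\theta(R)$ or $\bot$, again up to negligible probability. Since $\varphi_\theta$ is strategy-proof, \eqref{eq:sp} holds with negligible error.

\textbf{Necessity.} Suppose that there is a secure efficient protocol but no one-way function. Fix a standoff $A$ of size $M$. Apart from accuracy, the proof of Theorem~\ref{thm:main}(b) uses only one test for each oriented edge of the planner and two switching strategies for each oriented edge of an individual. Their number does not depend on $k$. We show that they can be carried out efficiently, with error $o(1)$ along an infinite sequence of values of $k$.

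An \textit{exact sampler} takes a history $v$ and returns inputs and coins for all parties, drawn from their conditional distribution given $v$ when $z$ is uniform on $A$. With such a sampler, estimate $\ell_j(v,t)$ by $|A_j|$ times the frequency of $z_j=t$ in $k$ independent samples. Let $r=r(k)$ be a polynomial bound on the number of moves. By Hoeffding's inequality, the probability that some estimate along a play errs by more than $\delta$ is at most $2rM\exp(-2k\delta^2/M^2)$. For the analysis, replace any such estimate by the true value. This changes probabilities negligibly and gives estimates of the kind allowed in Step~3.

Given the estimates, it is easy to decide when to stop and to which $F_e$ the stopping node belongs. A test does this while reading the transcript, and the planner does it privately during play. To decide on a switch at $v$, the planner calls the sampler once more. The sampled rule has distribution $\ell_0(v,\cdot)/|A_0|$. Given that rule, the planner's sampled coins are uniform among those consistent with its messages in $v$. Continuing its program with these coins therefore implements the behavior strategy prescribed for the sampled rule.

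It remains to replace the sampler. Let $f_k$ draw $z\in A$, all coins, and $h\in\{0,\dots,r\}$ uniformly, and output $h$ together with the first $h$ moves.\footnote{Uniform draws from finite sets can be made from fair coins with exponentially small error, which the estimates below absorb.} Apply (iii) with $p(k)=k^2(r+1)$. Let $\Delta(v)$ be the total variation distance between the exact sampler at $v$ and the inputs and coins that $\mathrm{Inv}$ returns on $v$ and its length. For infinitely many $k$,
\[
\sum_v\mu(v)\Delta(v)=O(k^{-2}),
\]
where the sum is over all nodes of the original protocol.

Each test or switching strategy calls the sampler at most $k+1$ times per node. Every call is made while all parties are still following their prescriptions for some $z\in A$, and $\Prob_z(v)\leq|A|\mu(v)$. By coupling the calls, replacing the sampler with $\mathrm{Inv}$ changes each relevant probability by at most
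\[
(k+1)\,|A|\sum_v\mu(v)\Delta(v)=o(1)
\]
along this sequence. The resulting tests and strategies have polynomial size, so security applies to them. All inequalities in Steps 2 and 4 then hold with some $\varepsilon=o(1)$. This contradicts $1\leq145M^4\varepsilon$.
\end{proof}

For example, suppose that the planner announces only that its mechanism is strategy-proof, and discloses only the outcome. Suppose also that some individual has two rankings that strictly disagree about outcomes $x$ and $y$. Take these two rankings, fix all other reports, and take three rules: always $x$, always $y$, and her choice between the two. The constant rules link her rankings, and the third rule is linked to each constant rule. This is a standoff. Backing the bare claim of strategy-proofness in this way is therefore possible exactly when one-way functions exist.

The preceding results show that some information must leak. For a choice between two rules, we can show that almost all of it does. An \textit{observer} is a possibly randomized guess of the rule based on the transcript.

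\begin{theorem}\label{thm:reveal}
Let $A$ be a box of size $M$ with $A_0=\{\theta,\theta'\}$. Suppose that every individual is blocked in $A$ and that $|A_i|\geq2$ for some individual $i$. If a protocol is $\varepsilon$-accurate and $\varepsilon$-guarantees strategy-proofness, then some observer names the planner's rule with probability at least $1-300M^4\varepsilon$ under $\Prob_z$, for every $z\in A$.

Suppose instead that an efficient protocol meets the computational versions of these two requirements and that one-way functions do not exist. Then some polynomial-size observer succeeds, for every $z\in A$, with probability tending to $1$ along an infinite sequence of values of $k$.
\end{theorem}

\begin{proof}
Repeat Steps 1 to 3 of the proof of Theorem~\ref{thm:main}, but do not monitor the planner. At the stopping node, or at the leaf if play is not stopped, the observer draws its guess from the posterior $\ell_0(v,\cdot)/2$. Put $g(v)=\ell_0(v,\theta)\ell_0(v,\theta')/2$.

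Every link of an individual has $\{\theta^+,\theta^-\}=\{\theta,\theta'\}$. Hence~\eqref{eq:switch} and~\eqref{eq:drop} give
\[
\sum_{v\in F_e}\mu(v)g(v)\leq72M^2\varepsilon
\]
for each oriented edge $e$. There is at least one link, so Step~2 gives a problem $R^*$ in the box at which the two rules select different outcomes. Since $g\leq\min\{\ell_0(\cdot,\theta),\ell_0(\cdot,\theta')\}$, each $\lambda\in L$ has probability at least $\mu(\lambda)g(\lambda)/2$ under both $(\theta,R^*)$ and $(\theta',R^*)$. Accuracy then gives $\sum_{\lambda\in L}\mu(\lambda)g(\lambda)\leq4\varepsilon$.

Fix a problem $R$ in the box. At each node where the observer guesses, $\prod_{i\in I}\ell_i(v,R_i)\leq2M$, because one factor is at most $M$ and the others have product at most $2$. Under either rule, the probability of a wrong guess is the following sum over these nodes:
\[
\sum_v\mu(v)g(v)\prod_{i\in I}\ell_i(v,R_i)\leq2M(144M^3+4)\varepsilon\leq300M^4\varepsilon .
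\]
For the second statement, implement the switching strategies and the observer with $\mathrm{Inv}$, as in the proof of Theorem~\ref{thm:owf}. The observer also makes at most $k+1$ calls per node, so the same error estimate applies.
\end{proof}

The observer makes its guess no later than the first noticeably informative message of any individual. In effect, the planner must publish its rule before it collects the reports.

\section{Price Floors, Capacities, and Reserves}\label{sec:app}

We start with the sale of one good to $n\geq2$ bidders. Values and prices lie in $\{1,\dots,V\}$, with $V\geq2$. A bidder ranks outcomes by her value minus the price if she wins, and by $0$ otherwise. A rule gives each bidder a floor in $\{1,\dots,V+1\}$, and $\Theta$ contains all such rules. Ties go to the lowest-numbered bidder.

There are two standard strategy-proof ways to apply floors in a second-price auction \citep{DRY,PPV}. With \textbf{eager} floors, bids below their floors are discarded. The highest remaining bidder wins and pays the larger of her floor and the highest other remaining bid. With \textbf{lazy} floors, the highest bidder is identified first. If she meets her floor, she wins and pays the larger of her floor and the highest other bid. Otherwise there is no sale.

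\begin{theorem}\label{thm:auction}
Suppose that only the outcome is disclosed. The auction with lazy floors has a deterministic $0$-protocol, even if each floor may be a secret function of the other bids. The auction with eager floors has a standoff of size $6$, and so has a secure efficient protocol if and only if one-way functions exist.
\end{theorem}

\begin{proof}
For lazy floors, take a box in which every party is blocked. We show that the outcome is constant on it. Let $b_j=\min A_j$ for each bidder, and let $i$ be the highest bidder at the profile $b$, after breaking ties.

A bidder $j\neq i$ who bids $b_j$ never wins in the box. Whenever she wins with another bid, she pays at least $b_i\geq b_j$. Moreover, a truthful bidder's payoff is never negative. Hence $b_j$ is linked to no other value, and $A_j=\{b_j\}$.

Bidder $i$ is now the highest bidder throughout the box, and each rule $\theta$ offers her a fixed price $p(\theta)$. Let $p$ be the least of these prices. If $b_i<p$, the same argument gives $A_i=\{b_i\}$, and there is never a sale. If $b_i\geq p$, the rules with $p(\theta)=p$ always sell at $p$, and the other rules never do. As the planner is blocked, there are no other rules. In both cases the outcome is constant, and Theorem~\ref{thm:main}(a) applies.

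For eager floors, give every bidder after the first two value $1$ and floor $2$. Let $A_1=A_2=\{1,2\}$, and let the first two floors be $(1,2)$ or $(2,1)$. Consider either of these bidders, with value $2$, when her rival bids $1$. If she is favored, bidding $1$ wins at price $1$. If she is not, bidding $2$ wins at price $2$. So her two values are linked. The two rules select the same outcome at bids $(2,2)$ and different outcomes at bids $(1,1)$. The box is thus a standoff, and Theorem~\ref{thm:owf} applies.
\end{proof}

The negative result does not depend on unusual risk attitudes. When $V=2$, the indicator of the set $U$ in Step~2 is exactly the payoff of a risk-neutral bidder with value $2$.

\medskip
We turn to school choice, with $n$ students and $m$ schools. Each student cares only about her own assignment and may have any strict ranking of the schools and the outside option. An \textbf{admission rule} for school $a$ has a capacity $q_a\geq1$ and selects, from each set $D$ of applicants, a subset $C_a(D)$ of size $\min\{|D|,q_a\}$. We require substitutability: a student rejected from $D$ is rejected from every larger set. This covers strict priorities. It also covers reserves with any processing order, provided that unfilled reserved seats go to other applicants. These assumptions imply that $C_a(D')=C_a(D)$ whenever $C_a(D)\subseteq D'\subseteq D$.

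A rule $\theta$ is a profile of admission rules, and $\varphi_\theta$ is student-proposing Deferred Acceptance \citep{GS}. For such admission rules it is strategy-proof \citep{HM}, and its outcome does not depend on the order of proposals \citep{HK}.

Fix $\theta=(C_a)_a$, let $Q$ be its largest capacity, and put $K=9Q^2$. The students in $G_a=C_a(I)$ are \textit{guaranteed} a seat at $a$. A \textit{barrier} for student $l$ is a school $h$ together with a set $H$ of $q_h$ other students, such that $C_h(H\cup\{l\})=H$ and nobody in $H\cup\{l\}$ is guaranteed a seat at $h$. We call $\theta$ \textbf{diverse} if $n\geq K+2$ and, for any distinct students $j$ and $l$, there is a barrier for $l$ with $j\in H$ that avoids any given $K$ or fewer schools and any given $K$ or fewer other students.

Here is a simple sufficient condition. For each ordered pair $(j,l)$, more than $K$ schools use a strict priority order in which $j$ is above $l$ and neither is among the top $K+2Q$. One of these schools is then not excluded, and $H$ can be completed from its positions $Q+1,\dots,K+2Q$. In particular, suppose that all schools except possibly one use independent uniform lotteries, that $Q$ is fixed, and that $n\to\infty$ and $m/\log n\to\infty$. Each lottery suits a given pair with probability tending to $1/2$. By a Chernoff bound and a union bound over pairs, $\theta$ is diverse with probability tending to $1$.

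Let $\theta'=(C_a')_a$ be a second rule. We say that $\theta$ and $\theta'$ \textbf{differ impersonally at school $s$} if, after any $2Q+1$ or fewer students are removed, $C_s$ and $C_s'$ still differ on some set of applicants. When $\theta$ is diverse, any increase in the capacity of $s$ qualifies. So does a change from filling reserved seats first to filling open seats first, provided that $s$ has seats of both kinds and each third of its priority order contains at least $3Q+1$ eligible and $3Q+1$ ineligible students.\footnote{With $u$ reserved and $o$ open seats, choose $u$ eligible students from the top third, $o$ ineligible students from the middle third, and one eligible student from the bottom third. The last student is rejected if reserved seats are filled first and admitted if open seats are filled first.} A school $a$ is \textbf{contested} for student $i$ if $a\neq s$ and $i\notin G_a$.

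\begin{theorem}\label{thm:da}
Let $\theta,\theta'\in\Theta$. Suppose that $\theta$ is diverse, that every capacity is weakly larger under $\theta'$, and that the two rules differ impersonally at $s$. Let $R$ be any problem in which each student's first choice is a school contested for her. If a protocol is $\varepsilon$-accurate and $\varepsilon$-guarantees strategy-proofness, then some observer names the rule with probability at least $1-300(nm^3)^4\varepsilon$ under both $\Prob_{\theta,R}$ and $\Prob_{\theta',R}$.

If, in addition, $d(\theta,R)=d(\theta',R)$, then the announcement has a secure efficient protocol if and only if one-way functions exist.
\end{theorem}

\begin{proof}
Let $A_0=\{\theta,\theta'\}$. Let $A_i$ consist of $R_i$ and one ranking for each list of at most three acceptable schools whose first entry is contested for $i$. Each $A_i$ has at least two elements, and the box has size at most $nm^3$. We show that every student is blocked. The first statement then follows from Theorem~\ref{thm:reveal}. Under the additional hypothesis the planner is blocked too, and a link between rankings shows that the outcome is not constant. The second statement then follows from Theorem~\ref{thm:owf}.

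Fix a student $i$ and two schools $a$ and $b$, possibly equal, that are contested for her. There is a set $D$, disjoint from $\{i\}\cup G_a\cup G_b$, on which $C_s$ and $C_s'$ differ. Since the capacity of $s$ is weakly larger under $\theta'$, there is a student $j\in C_s'(D)\setminus C_s(D)$. Replacing $D$ by $C_s(D)\cup\{j\}$ preserves this property, so we may assume that $|D|=q_s+1$. Choose a barrier $(h,H)$ for $i$ that avoids the schools $a,b,s$ and the students in $D\cup G_a\cup G_b$.

We build reports for the other students under which $i$'s access to $a$ depends on the rule. Fix $g\in G_a$. For each $l\in G_a\cup D$ in turn, choose a barrier $(h_l,H_l)$ whose school and members have not been used so far, with the single exception that $j\in H_g$. Diversity allows all these choices, because we use at most $2Q^2+5Q+2\leq K$ students and at most $2Q+5\leq K$ schools. The reports are as follows.
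\begin{itemize}
\item The members of $H$ list only $h$. The members of each $H_l$, other than $j$, list only $h_l$.
\item Each $l\in G_a$ lists $(h_l,a)$, and each $l\in D\setminus\{j\}$ lists $(h_l,s)$.
\item Student $j$ lists $(h_j,s,h_g)$.
\item Every remaining student other than $i$ lists a single school that is contested for her and is not used above. Such a school exists by diversity.
\end{itemize}
All these reports belong to the box. We run Deferred Acceptance among the other students first and let $i$ propose last.

\textbf{Case 1: the rule is $\theta$.} Each member of $D$ is rejected at her barrier and applies to $s$. School $s$ rejects $j$, who applies to $h_g$ and completes the barrier for $g$. Thus every member of $G_a$ is rejected at her barrier and applies to $a$. When $i$ begins, $a$ holds $G_a$ and $h$ holds $H$. She is rejected by $a$ if she ranks it first, and she is unassigned if she lists $(a,h)$.

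\textbf{Case 2: the rule is $\theta'$.} Only members of $D$ apply to $s$. By substitutability, $s$ never rejects $j$, so $j$ never applies to $h_g$. That school has only $q_{h_g}$ applicants and keeps $g$. Hence $a$ has a vacancy when $i$ begins. She obtains $a$ if she ranks it first. If she lists $(h,a)$, she obtains one of these two schools, since the members of $H$ apply nowhere else.

Comparing the cases, any two rankings in $A_i$ that start with $a$ are linked. Also, $(a,h)$ is linked to $(h,a)$. The same construction for $b$, with the same barrier $(h,H)$, links $(b,h)$ to $(h,b)$. Since $a$ was an arbitrary contested school, the rankings that start with $b$ are linked to each other, and so are those that start with $h$. We obtain the path
\[
(a,h),\quad(h,a),\quad(h,b),\quad(b,h),
\]
which joins the rankings that start with $a$ to those that start with $b$. Hence the graph on $A_i$ is connected.
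\end{proof}

Suppose that the two rules differ only at $s$, and that nobody lists $s$ at the problem $R$ of the theorem. The secret then affects no assignment. It does not even affect which schools a student could obtain by changing her own report. Without cryptography, it must still be disclosed.

Some diversity is needed for this conclusion. If all schools admit by one common priority order, the planner can call the students in that order and let each choose among the schools it declares available. This guarantees strategy-proofness and reveals nothing about the capacity of a school that nobody chooses.

\section{Related Literature}\label{sec:lit}

The notion of a guarantee under opacity is due to \citet{GM}, whose impossibility theorem concerns a planner who acts after seeing all reports. We determine when the conflict survives arbitrary public interaction. Theorem~\ref{thm:auction} shows that it need not, and Theorem~\ref{thm:da} shows that it does in a large class of school choice markets.

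The closest positive result is that of \citet{CFG}. They commit the designer to an entire hidden mechanism, and they note that ideal hiding and ideal commitment are incompatible. It is also classical that cryptographic commitment implies one-way functions \citep{IL}. These facts do not settle our question, because a guarantee of strategy-proofness is weaker than commitment. With lazy floors, the seller can wait to see the losing bids before choosing a floor. To our knowledge, the characterization by standoffs, and the necessity of one-way functions for the incentive guarantee together with secrecy, are new.

Our methods owe much to the theory of secure computation. \citet{Kush} and \citet{Beaver} characterize privately computable two-party functions by recursive decomposition, and \citet{HH} use a related obstruction to characterize contextual privacy in mechanism design. The construction in Theorem~\ref{thm:main}(a) follows this pattern. \citet{MPR09} and \citet{KMR} extend the two-party characterization to statistical security. Stopping at the first informative message, as in Step~3, is the frontier technique of that literature. \citet{MPR10} and \citet{MOPR} combine it with inversion to derive hardness assumptions. In those papers, privacy or simulation requirements constrain the messages of both parties. Our individuals have no privacy requirement. The additional ingredient is Step~2, which turns a one-sided incentive constraint into a two-sided bound on what an individual may reveal.

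Sequential procedures are known to reduce the need for commitment. \citet{Li} relates obvious strategy-proofness to bilateral commitments, and \citet{GL} study how to decide whether a rule has an obviously strategy-proof implementation. Our links compare outcomes across rules while holding the other reports fixed, whereas obvious dominance compares them across the other reports. Clock auctions leave the auctioneer wide latitude in setting prices \citep{MS}, and lazy floors that depend on losing bids appear in the auction of \citet{Ronen}. The positive half of Theorem~\ref{thm:auction} is in this tradition.

Finally, work on credibility asks whether a planner can deviate undetected from a known mechanism when participants see only part of the play \citep{AL,SX}. Here the whole play is public, and it is the mechanism that is withheld.

\section{Conclusion}\label{sec:end}

In finite environments with product domains and public communication, a confidential announcement is of one of two kinds. Either a deterministic dialogue keeps its secret and guarantees strategy-proofness, or doing so requires computational limits and is possible exactly when one-way functions exist. Small design choices, such as when a price floor is applied, can move an announcement from one kind to the other.

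Several questions remain. Our error bounds are not optimized and weaken as the standoff grows, so they leave room for useful approximate guarantees in large markets. We compare lotteries by stochastic dominance, and we do not know whether the same characterization holds for one fixed profile of cardinal utilities. We also exclude trusted devices and channels that the planner cannot observe. It would be useful to know how little of either suffices to break a standoff.

\end{document}
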